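# Uniform in bandwidth consistency at a fixed point under arbitrary sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel regression at a fixed point when each design point may depend in any way on the past and the errors are martingale differences. The kernel $K$ is bounded, non-negative, compactly supported and non-increasing along rays. Let $\omega_K$ be its modulus of continuity under dilations, and put $\Omega_K(N)=\sum_{k\le N}\omega_K(2^{-k})^2$. If $N$ of the first $n$ design points lie within two bandwidths of the point, the kernel-weighted sum of the errors is almost surely of order at most $\{N(\log\log n+\Omega_K(N))\}^{1/2}$. This holds uniformly over bandwidths $n^{-A}\le h<1$, under a conditional moment condition of order $p>2$ and for $N$ above a power of $\log n$. For every kernel, some design attains this order. For bounded errors we deduce that uniform in bandwidth consistency holds for all designs if and only if $\omega_K(0+)=0$, and that the iterated logarithm rate of the i.i.d. theory holds for all designs if and only if $\Omega_K(N)=O(\log\log N)$. For the Nadaraya–Watson ratio, the latter criterion applies with $\sqrt K$ in place of $K$.

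**Keywords.** Nonparametric regression, kernel estimators, uniform in bandwidth, law of the iterated logarithm, sequential design, martingales, chaining.

## 1 Introduction and statement of the main results

Let $(\mathcal A_i)_{i\ge0}$ be a filtration, and suppose that we observe $Y_i=m(X_i)+\varepsilon_i$, $i\ge1$. Here $X_i\in\mathbb R^d$ is $\mathcal A_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal A_i$-measurable, and for some constant $\sigma>0$,

$$\text{(E)}\qquad \mathbb E[\varepsilon_i\mid\mathcal A_{i-1}]=0,\qquad \mathbb E[\varepsilon_i^2\mid\mathcal A_{i-1}]\le\sigma^2 .$$

We call $(X_i)$ a *predictable design* and assume nothing else about it. Independent samples, autoregressions without stationarity and adaptive experiments are all included. Throughout, the kernel satisfies

(K.i) $K:\mathbb R^d\to[0,1]$ is Borel, $\int K>0$, and $K(u)=0$ for $|u|>1$,

(K.ii) $r\mapsto K(ru)$ is non-increasing on $[0,\infty)$ for every $u$.

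Fix $t\in\mathbb R^d$. For $0<h<1$ write $K_{i,h}:=K((X_i-t)/h)$ and

$$S_n(h):=\sum_{i\le n}\varepsilon_iK_{i,h},\qquad D_n(h):=\sum_{i\le n}K_{i,h},\qquad N_n(h):=\#\{i\le n:|X_i-t|\le2h\}.$$

The noise in the estimator $(nh^d)^{-1}\sum Y_iK_{i,h}$ is $S_n(h)/(nh^d)$. In the Nadaraya–Watson estimator $\hat m_{n,h}:=\sum Y_iK_{i,h}/D_n(h)$ it is $S_n(h)/D_n(h)$. To justify a bandwidth chosen from the data, one has to bound $S_n(h)$ for all $h$ at once.

For i.i.d. pairs with a bounded design density, such bounds were obtained uniformly in $t$ by Einmahl and Mason (2005), and at a fixed point by Dony (n.d.) and Dony and Einmahl (2009). At a fixed point the order is $\sqrt{nh^d\log\log n}$. It holds down to $nh^d\asymp\log\log n$ under an exponential moment, and down to $nh^d\asymp(\log n)^{2/(p-2)}$ under a moment of order $p>2$. Those papers allow a VC class of responses $\varphi(Y)$, while we treat a single response. The smoothness of the kernel plays no part there, since the dilates of a kernel satisfying (K.ii) are totally ordered and so form a VC class.

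With feedback the VC property is not enough. Bisection defeats the class of half-lines (Littlestone (1988)), and adaptive sampling can defeat nearest neighbour rules (Bhattacharjee et al. (2025)). One remedy is to confine $h$ to a discrete grid, as in Delattre and Gaïffas (2011). Another is to use entropy bounds for martingales, for which see van de Geer (1995), Rakhlin et al. (2015) and Block et al. (2021). As explained after Theorem 4, these bounds do not give the right order here.

Our purpose is to find that order for every kernel. Define

$$\omega_K(\delta):=\sup_u\{K(u)-K(2^\delta u)\},\qquad \Omega_K(N):=\sum_{1\le k\le N}\omega_K(2^{-k})^2,$$

and define $\omega_{\sqrt K}$ and $\Omega_{\sqrt K}$ in the same way. The modulus is non-decreasing and subadditive, and $\Omega_K(aN)=O(\Omega_K(N))$ for fixed $a$. For Hölder continuous kernels both $\Omega_K$ and $\Omega_{\sqrt K}$ are bounded. For the uniform kernel, $\Omega_K(N)=\lfloor N\rfloor$. We write $LLx:=\log\log\max(x,e^e)$.

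The first result is non-asymptotic and needs only (E). Put

$$V_n(h):=\sigma^2+\sum_{i\le n}(\varepsilon_i^2+\sigma^2)\mathbf 1\{|X_i-t|\le2h\},\qquad W_n(h):=\sigma^2+\sum_{i\le n}(\varepsilon_i^2+\sigma^2)K_{i,h},$$

and $\Lambda_n(h):=LL(V_n(h)/\sigma^2)+LL(1/h)$.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every predictable design and every $x\ge1$, with probability at least $1-e^{-x}$, we have for all $n\ge1$ and all $0<h<1$,*

$$S_n(h)^2\le C\,V_n(h)\,\{\Omega_K(N_n(h))+\Lambda_n(h)+x\}, \tag{1}$$

$$S_n(h)^2\le C\,W_n(h)\,\{\Omega_{\sqrt K}(N_n(h))+\Lambda_n(h)+x\}. \tag{2}$$

For almost sure rates we consider two moment conditions, in which $B$ and $\eta$ are positive constants:

(E.∞) $\mathbb E[e^{\eta|\varepsilon_i|}\mid\mathcal A_{i-1}]\le B$ for all $i$. In this case $c_n:=LLn$.

(E.$p$) $\mathbb E[|\varepsilon_i|^p\mid\mathcal A_{i-1}]\le B$ for all $i$, where $p>2$. In this case $c_n:=(\log n)^{2/(p-2)}$.

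**Theorem 2.** *Assume (E.∞) or (E.$p$), let $A>0$, and write $\bar N:=\max(N_n(h),c_n)$. Then for every predictable design,*

$$\limsup_{n\to\infty}\ \sup_{n^{-A}\le h<1}\frac{|S_n(h)|}{\sqrt{\bar N\,\{\Omega_K(\bar N)+LLn\}}}<\infty,\quad a.s. \tag{3}$$

Thus both thresholds of the i.i.d. theory remain valid for an arbitrary design, with the observed count in place of $nh^d$. The only new term is $\Omega_K$. The next result shows that it is present even for designs that are i.i.d. most of the time.

**Theorem 3.** *Let $m\equiv0$, and let the errors be i.i.d. with mean zero and finite positive variance. Put $h_n:=n^{-\alpha}$ and $M_n:=\lfloor nh_n^d\rfloor$, and let $\mathcal N$ be an infinite set of positive integers. Suppose that either*

*(a) $\Omega:=\Omega_K$ is unbounded and $0<\alpha<1/d$, or*

*(b) $\Omega:=\Omega_{\sqrt K}$ is unbounded and $1/(2d)<\alpha<1/d$.*

*Then there are a predictable design, data dependent bandwidths $H_n\in[h_n/2,h_n]$ and a constant $c>0$ such that, almost surely, for all large $n$ in a non-random infinite subset of $\mathcal N$,*

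$$S_n(H_n)\ge c\sqrt{M_n\Omega(M_n)}\qquad\text{and}\qquad D_n(H_n)\asymp M_n .$$

*In case (a) we also have $N_n(H_n)\asymp M_n$. Outside a non-random set of times of density zero, the design points are i.i.d. and uniform on the unit ball centred at $t$.*

Together these results give a complete classification of the kernels satisfying (K.i)–(K.ii).

**Theorem 4.** *Fix $A\ge1/d$, and let all suprema be restricted to $n^{-A}\le h<1$. In (i)–(iii), "always" means almost surely, for every predictable design and all uniformly bounded errors.*

*(i) We always have $\sup_{N_n(h)\ge q_n}|S_n(h)|/N_n(h)\to0$ for every sequence with $q_n/LLn\to\infty$ if and only if $\omega_K(0+)=0$.*

*(ii) We always have $\sup_{N_n(h)\ge1}|S_n(h)|/\sqrt{N_n(h)}=O(\sqrt{LLn})$ if and only if $\Omega_K(N)=O(LLN)$.*

*(iii) We always have $\sup_{D_n(h)\ge1}|S_n(h)|/\sqrt{D_n(h)}=O(\sqrt{LLn})$ if and only if $\Omega_{\sqrt K}(N)=O(LLN)$.*

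*(iv) For every kernel there is a predictable design, with i.i.d. errors $\pm1$, for which the upper limit in (3) is almost surely positive.*

The condition in (ii) can be written as

$$\int_\delta^1\frac{\omega_K(r)^2}{r}\,dr=O\big(\log\log\log(1/\delta)\big),\qquad\delta\downarrow0 .$$

As an example, let $K(u)=\phi(1-|u|)$ for $|u|\le1$, where $\phi$ is increasing and Lipschitz away from $0$. If $\phi(y)=(\log(1/y))^{-\gamma}$ near $0$, then the property in (i) holds for all $\gamma>0$. The property in (ii) holds exactly when $\gamma>1/2$, and that in (iii) exactly when $\gamma>1$.

Entropy integrals lead to $\sum_{k\le N}\omega_K(2^{-k})/\sqrt k$ in place of $\sqrt{\Omega_K(N)}$. Passing to sequential entropy does not repair this, because the search in Section 3.4 shatters a tree of depth $k$ with a margin of order $\omega_K(3^{-k})$. For $\phi(y)=\{\log(1/y)\log\log(1/y)\}^{-1/2}$, the entropy integral is of order $\sqrt{\log N}$, while the true order is $\sqrt{\log\log N}$.

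The gain comes from the following observation. Once the design has probed a small interval of bandwidths heavily, that interval can be identified by its rank among the heavily probed ones, and monotonicity makes this rank small. An observation therefore bears the full entropy cost at only a bounded number of levels of the chain. Identifying a parameter through the history of the design is an idea from online learning; see Ben-David et al. (2009) and Alon et al. (2021). The stopping time decomposition in Proposition 1 appears to be new.

In Section 2 we apply these results to data dependent bandwidths. The proofs of Theorems 1–4 are in Section 3.

## 2 Application to data dependent bandwidths

Let $\hat h_n\in[n^{-A},1)$ be arbitrary random bandwidths, obtained for instance by cross-validation, by a plug-in rule or from nearest neighbour distances. Put $\operatorname{osc}(h):=\sup_{|y-t|\le h}|m(y)-m(t)|$ and $\beta_n^2:=\sigma^2+\max_{i\le n}\varepsilon_i^2$.

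**Theorem 5.** *Let the design be predictable.*

*(i) Suppose that $\Omega_{\sqrt K}(N)=O(LLN)$, as is the case for Hölder continuous $K$. Then almost surely, along those $n$ for which $D_n(\hat h_n)\ge1$,*

$$|\hat m_{n,\hat h_n}-m(t)|\le\operatorname{osc}(\hat h_n)+O\Big(\beta_n\sqrt{LLn/D_n(\hat h_n)}\Big).$$

*(ii) Suppose that $K$ is continuous, that $m$ is continuous at $t$, and that (E.∞) or (E.$p$) holds. If almost surely $\hat h_n\to0$, $N_n(\hat h_n)/c_n\to\infty$ and $N_n(\hat h_n)=O(D_n(\hat h_n))$, then $\hat m_{n,\hat h_n}\to m(t)$ almost surely.*

*Proof.* We have $|\hat m_{n,h}-m(t)|\le\operatorname{osc}(h)+|S_n(h)|/D_n(h)$. Almost surely, (2) holds for some finite $x$. By Chebyshev's inequality and the Borel–Cantelli lemma, $|\varepsilon_i|\le i$ eventually, so $\Lambda_n(\hat h_n)=O(LLn)$. Since $W_n(h)\le2\beta_n^2D_n(h)$ when $D_n(h)\ge1$, part (i) follows. For (ii), apply Theorem 2 and note that continuity of $K$ gives $\Omega_K(N)=o(N)$. ∎

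In particular, consider an autoregression $Y_i=m(Y_{i-1})+\varepsilon_i$ with bounded errors and $m$ continuous at $t$, and use the Epanechnikov kernel. Every selector $\hat h_n\ge n^{-A}$ with $\hat h_n\to0$ and $D_n(\hat h_n)/LLn\to\infty$ almost surely is strongly consistent. No mixing or stationarity has to be verified.

The uniform kernel behaves differently. By Theorem 3(a), there are a predictable design and a selector $H_n\in[n^{-\alpha}/2,n^{-\alpha}]$ with $\limsup_n\hat m_{n,H_n}>m(t)$ almost surely. This happens although $m$ is constant and the window contains of the order of $n^{1-\alpha d}$ observations at the times in question.

## 3 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections 3.1 and 3.2 they are universal.

### 3.1 A maximal inequality for monotone functions

Let $\xi_i$ be square integrable martingale differences for $(\mathcal A_i)$, and put $w_i:=\xi_i^2+\mathbb E[\xi_i^2\mid\mathcal A_{i-1}]$. Let $g_i:[0,1]\to[0,1]$ be non-decreasing random functions whose values are $\mathcal A_{i-1}$-measurable. Assume that $g_i(s')-g_i(s)\le\omega(s'-s)$ for $s\le s'$, where $\omega$ is non-random and non-decreasing. Put $f_i:=g_i^2$ and $\Omega(N):=\sum_{1\le k\le N}\omega(2^{-k})^2$.

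**Proposition 1.** *Fix an integer $N\ge1$ and numbers $V>0$ and $v\ge LLN$. Call a pair $(n,s)$ with $s\in[0,1)$ admissible if at most $N$ of $\xi_1,\dots,\xi_n$ are non-zero and $\sum_{i\le n}w_if_i(s)\le V$. Outside an event of probability at most $e^{-v}$, all admissible pairs satisfy*

$$\Big|\sum_{i\le n}\xi_if_i(s)\Big|\le C\sqrt{V\{\Omega(N)+v\}}.$$

*Proof.* Replacing $\omega(\delta)$ by $\omega(\delta)+\delta$, we may assume that $\omega(\delta)>0$ for $\delta>0$. Write $\Omega:=\Omega(N)$.

For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence, for bounded predictable $z_i$ and $\lambda>0$, the processes $\exp(\pm\lambda\sum z_i\xi_i-\frac{\lambda^2}2\sum z_i^2w_i)$ are supermartingales (Bercu and Touati (2008)). By the maximal inequality, outside an event of probability at most $2e^{-15\cdot2^j}$,

$$\Big|\sum_{i\le n}z_i\xi_i\Big|\le\frac\lambda2\sum_{i\le n}z_i^2w_i+\frac{15\cdot2^j}\lambda\qquad\text{for all }n. \tag{4}$$

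We call this an application of (4) *at level $j$*. Let $j_0$ be the least integer with $2^{j_0}\ge v$. Below we make at most $4\cdot2^{12\cdot2^j}$ applications at each level $j\ge j_0$, always with non-random $\lambda$. They all hold outside an event of probability at most $8\sum_{j\ge j_0}e^{-6\cdot2^j}\le e^{-v}$. We work outside this event and consider an admissible pair $(n,s)$.

*Step 1: the chain.* The *cells of level $j$* are the $2^{2^j}$ half-open dyadic subintervals of $[0,1)$ of length $2^{-2^j}$. Let $I_j$ be the one containing $s$, let $s_j$ be its left endpoint, and put $\omega_j:=\omega(2^{-2^j})$. Factoring a difference of squares gives

$$0\le f_i(s')-f_i(s_j)\le2\omega_jg_i(s),\qquad s_j\le s'\le s. \tag{5}$$

Let $j_1$ be the least $j\ge j_0$ with $2^j\ge\log N$, and let $j_2$ be the least $j\ge j_1$ with $2^j\ge N$.

Apply (4) at level $j_0$ to $z_i=f_i(s_{j_0})$, with $\lambda=\sqrt{v/V}$. There are $2^{2^{j_0}}$ such sequences, and $z_i^2\le f_i(s)$. We obtain $|\sum_{i\le n}\xi_if_i(s_{j_0})|\le C\sqrt{Vv}$. At the other end of the chain, (5) and the Cauchy–Schwarz inequality give

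$$\Big|\sum_{i\le n}\xi_i\{f_i(s)-f_i(s_{j_2})\}\Big|\le2\omega(2^{-N})\sqrt{NV}\le2\sqrt{V\Omega}.$$

It remains to bound

$$\Sigma:=\sum_{i\le n}\xi_i\{f_i(s_b)-f_i(s_a)\}$$

when $(a,b)$ is $(j_0,j_1)$ or $(j_1,j_2)$ and $a<b$. In the first case $b<1+\log_2\log N\le3v$. In the second, $b<1+\log_2N\le3\cdot2^{j_1}$. In both cases $2^{b-1}<N$. Using the monotonicity of $\omega$, we therefore have

$$b\le3\cdot2^a,\qquad\sum_{a\le j<b}2^j\omega_j^2\le2\Omega. \tag{6}$$

*Step 2: stopping times.* Let $\nu_i$ be the least $j\in[a,b)$ with $g_i(s_j)\ge\omega_j$, and put $\nu_i:=b$ if there is none. The event $\{\nu_i=\nu\}$ belongs to $\mathcal A_{i-1}$ and depends on $s$ only through $I_\nu$. With $d_{ij}:=f_i(s_{j+1})-f_i(s_j)$,

$$f_i(s_b)-f_i(s_a)=\{f_i(s_{\nu_i})-f_i(s_a)\}+\sum_{\nu_i\le j<b}d_{ij}. \tag{7}$$

For $a\le\nu<b$ and a cell $I\subset I_\nu$ of level at most $b$, define the stopping time

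$$T_\nu(I):=\inf\Big\{n':\sum_{i\le n'}\mathbf 1\{\nu_i=\nu\}\,w_i\{f_i(\sup I)-f_i(\inf I)\}\ge4^{-b}V\Big\}.$$

Put $T_{\nu,j}:=T_\nu(I_j)$. This is non-decreasing in $j$, because the cells $I_j$ are nested.

If $\nu_i=\nu<b$, then $g_i(\sup I_\nu)\le g_i(s_\nu)+\omega_\nu\le2g_i(s)$. Consequently the sums defining $T_\nu(I)$, taken at time $n$ and added over all cells $I\subset I_\nu$ of one level, total at most $4V$. It follows that

$$\text{at each level, at most }4^{b+1}\text{ cells }I\subset I_\nu\text{ have }T_\nu(I)\le n. \tag{8}$$

Using (7), write $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4$. A term $\xi_id_{ij}$ with $\nu=\nu_i\le j$ is placed in $\Sigma_1$, $\Sigma_2$, $\Sigma_3$ or $\Sigma_4$ according as

$$i<T_{\nu,j},\qquad i=T_{\nu,j},\qquad T_{\nu,j}<i\le T_{\nu,j+1},\qquad i>T_{\nu,j+1}.$$

The terms $\xi_i\{f_i(s_{\nu_i})-f_i(s_a)\}$ are placed in $\Sigma_3$.

*Step 3: the sum $\Sigma_1$.* For $\nu\le j$, apply (4) at level $j$ to $z_i=d_{ij}\mathbf 1\{\nu_i=\nu\}$, with $\lambda=2^b\sqrt{2^j/V}$. These sequences are determined by $\nu$ and $I_{j+1}$, so there are at most $(j+1)2^{2^{j+1}}$ of them. Evaluate (4) at time $\min(n,T_{\nu,j}-1)$. Since $d_{ij}^2\le f_i(\sup I_j)-f_i(\inf I_j)$, we have $\sum z_i^2w_i\le4^{-b}V$ at that time. Thus

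$$|\Sigma_1|\le C\sum_{a\le\nu\le j<b}2^{j/2-b}\sqrt V\le C\sqrt V.$$

*Step 4: the sum $\Sigma_2$.* For each $\nu$, group the levels $j$ into maximal runs on which $T_{\nu,j}$ has a constant value $i\le n$. Such an index has $\nu_i=\nu$, so distinct runs give distinct indices, also for different $\nu$. Over a run that starts at level $j$, the $d_{ij'}$ telescope to at most $2\omega_jg_i(s)$, by (5). The Cauchy–Schwarz inequality and (6) give

$$|\Sigma_2|\le2\sqrt V\Big(\sum_{a\le j<b}(j+1)\omega_j^2\Big)^{1/2}\le C\sqrt{V\Omega}.$$

*Step 5: the sum $\Sigma_3$.* We have $\Sigma_3=\sum_{a\le j<b}\sum_{i\le n}z_{ij}\xi_i$, where

$$z_{ij}:=\{f_i(s_{j+1})-f_i(s_a)\}\mathbf 1\{\nu_i=j+1\}+d_{ij}\mathbf 1\{\nu_i\le j,\ T_{\nu_i,j}<i\le T_{\nu_i,j+1}\}.$$

For fixed $j$ this sequence is predictable and determined by $I_{j+1}$. If $\nu_i=j+1$, then $g_i(s_{j+1})\le g_i(s_j)+\omega_j<2\omega_j$. Together with (5), this shows that $z_{ij}^2\le4\omega_j^2f_i(s)$ in all cases. Moreover, *for each $i$ at most two of the $z_{ij}$ are non-zero*.

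Put $\lambda_0:=\sqrt{\Omega/V}$, and apply (4) at level $j$ with $\lambda=\lambda_0/\omega_j^2$. Summing over $j$,

$$|\Sigma_3|\le4\lambda_0V+\frac{15}{\lambda_0}\sum_{a\le j<b}2^j\omega_j^2\le C\sqrt{V\Omega}.$$

*Step 6: the sum $\Sigma_4$.* Fix $a\le\nu\le j<b$ and a cell $I$ of level $\nu$. Order the cells of level $j+1$ inside $I$ by their times $T_\nu$, breaking ties from left to right. For $r\le4^{b+1}$ let $I^r$ be the $r$-th of them. Let $z_i$ equal $d_{ij}\mathbf 1\{\nu_i=\nu\}$, computed for $I^r$, if $i>T_\nu(I^r)$. Put $z_i:=0$ otherwise, and also if there is no $r$-th cell.

At time $T_\nu(I^r)$ the identity of $I^r$ is known, so $z_i$ is predictable. For a given $\nu$, the number of these sequences is at most $b\,2^{2^\nu}4^{b+1}\le2^{12\cdot2^\nu}$, by (6). We may therefore apply (4) to them *at level $\nu$*, and we take $\lambda=\lambda_02^{(\nu-j)/2}/\omega_j^2$.

If $T_{\nu,j+1}<n$, then by (8) the cell $I_{j+1}$ is one of the cells $I^r$ for $I=I_\nu$. For the corresponding sequence, (5) gives $z_i^2\le4\omega_j^2f_i(s)\mathbf 1\{\nu_i=\nu\}$. Put $V_\nu:=\sum_{i\le n}\mathbf 1\{\nu_i=\nu\}w_if_i(s)$, so that $\sum_\nu V_\nu\le V$. Then

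$$|\Sigma_4|\le\sum_{a\le\nu\le j<b}\Big(2\lambda_02^{(\nu-j)/2}V_\nu+\frac{15}{\lambda_0}2^{(\nu+j)/2}\omega_j^2\Big)\le C\Big(\lambda_0V+\frac\Omega{\lambda_0}\Big)\le C\sqrt{V\Omega}.$$

Each of Steps 1, 3, 5 and 6 used at most $2^{12\cdot2^j}$ applications of (4) at level $j$, as announced. Adding the bounds completes the proof. ∎

### 3.2 Proof of Theorem 1

For an integer $l\ge0$, parametrize $h\in[2^{-l-1},2^{-l}]$ as $h=2^{s-l-1}$. By (K.ii), $K_{i,h}$ is non-decreasing in $s$. Proposition 1 applies to $f_i=K_{i,h}$ with $\omega=\omega_{\sqrt K}$. It also applies to $f_i=(1+K_{i,h})/2$ and to $f_i\equiv1$, both with $\omega=\omega_K$. Combining the last two, we find that outside an event of probability at most $2e^{-v}$,

$$\Big|\sum_{i\le n}\xi_iK_{i,h}\Big|\le C\sqrt{V\{\Omega_K(N)+v\}},\qquad2^{-l-1}\le h<2^{-l}, \tag{9}$$

for all $n$ such that $\sum_{i\le n}w_i\le V$ and at most $N$ of $\xi_1,\dots,\xi_n$ are non-zero.

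By scaling, assume $\sigma=1$. Take $\xi_i=\varepsilon_i\mathbf 1\{|X_i-t|\le2^{-l}\}$. For $2^{-l-1}\le h<2^{-l}$ we have $S_n(h)=\sum_{i\le n}\xi_iK_{i,h}$. At most $N_n(h)$ of these $\xi_i$ are non-zero, and

$$\sum_{i\le n}w_i\le V_n(h),\qquad\sum_{i\le n}w_iK_{i,h}\le W_n(h).$$

Apply (9), and Proposition 1 with $f_i=K_{i,h}$, for all integers $l,b,b'\ge0$, with

$$N=2^b,\qquad V=2^{b'},\qquad v=x+5\log(l+b+b'+2).$$

The total exceptional probability is at most $\frac32e^{-x}\sum_{k\ge2}k^{-3}\le e^{-x}$.

Given $n$ and $h$ with $N_n(h)\ge1$, choose the least $b$ with $2^b\ge N_n(h)$. Choose the least $b'$ with $2^{b'}\ge V_n(h)$ for (1), and with $2^{b'}\ge W_n(h)$ for (2). Since $N_n(h)$ and $W_n(h)$ are at most $V_n(h)$, we have $v\le x+C\Lambda_n(h)$. Both inequalities follow. ∎

### 3.3 Proof of Theorem 2

For integers $l,b\ge0$ put

$$N:=2^b,\qquad k:=l+b+3,\qquad v:=4\log k,\qquad\beta:=\sqrt{N/v}.$$

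Given $n$ and $h$, we use the pair $(l,b)$ for which $2^{-l-1}\le h<2^{-l}$ and $N/2<\bar N\le N$. Then $k\le C\log n$, so $v\le C\,LLn$, and $b\to\infty$ uniformly in $h$ as $n\to\infty$. Moreover $N\ge cv$ under (E.∞), and $N\ge ck^{2/(p-2)}$ under (E.$p$). We consider only pairs satisfying the relevant one of these two inequalities.

Let $\chi_i$ indicate that $i$ is one of the first $N$ indices with $|X_i-t|\le2^{-l}$. This sequence is predictable. By the Borel–Cantelli lemma, it suffices to prove that

$$\Big|\sum_{i\le n}\chi_i\varepsilon_iK_{i,h}\Big|\le C\sqrt{N\{\Omega_K(N)+v\}}\qquad\text{for all }n\text{ and all }2^{-l-1}\le h<2^{-l},$$

outside events whose probabilities are summable over $(l,b)$. Note that $\sum_{l,b}e^{-v}<\infty$.

Put $\varepsilon_i':=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le\beta\}$ and $\xi_i:=\chi_i(\varepsilon_i'-\mathbb E[\varepsilon_i'\mid\mathcal A_{i-1}])$. Then $\xi_i^2\le4\beta^2$. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\{\sum(\xi_i^2-2\sigma^2\chi_i)/(4\beta^2)\}$ is a supermartingale. Hence $\sum w_i\le(3\sigma^2+4)N$ outside an event of probability at most $e^{-v}$, and (9) gives the required bound for $\sum\xi_iK_{i,h}$.

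For the remainder,

$$\sum_i|\chi_i\varepsilon_i-\xi_i|\le R+N\sigma^2/\beta=R+\sigma^2\sqrt{Nv},\qquad R:=\sum_i\chi_i|\varepsilon_i|\mathbf 1\{|\varepsilon_i|>\beta\}.$$

Under (E.∞),

$$\mathbb E\big[\exp(\tfrac\eta2|\varepsilon_i|\mathbf 1\{|\varepsilon_i|>\beta\})\mid\mathcal A_{i-1}\big]\le1+Be^{-\eta\beta/2}\le e^{C/\beta}.$$

So $R\le C(N/\beta+v)\le C\sqrt{Nv}$ outside an event of probability at most $e^{-v}$.

Under (E.$p$), we have $R\le\sqrt{Nv}$ unless some $\chi_i|\varepsilon_i|$ exceeds $\sqrt{Nv}$ or two of them exceed $\beta$. These two events have probabilities at most

$$BN^{1-p/2}v^{-p/2}\qquad\text{and}\qquad(NB\beta^{-p})^2=B^2N^{2-p}v^p.$$

Recall that $N\ge ck^{2/(p-2)}$. The first bound therefore sums over $b$ to at most $C(l+3)^{-1}(\log(l+3))^{-p/2}$. The second is at most $CN^{(2-p)/4}(l+3)^{-5/4}$. Both are summable over $(l,b)$. ∎

### 3.4 Proof of Theorem 3

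Let $\omega$ be the modulus that defines $\Omega$. We first describe a search for one large $n$, and write $M:=M_n$. Put

$$\theta_k:=\omega(3^{-k})>0,\qquad\Theta:=\sum_{k\le M}\theta_k^2.$$

Since $\omega(2^{1-2k})\le2\omega(2^{-2k})\le2\theta_k$, we have $\Theta\ge\Omega(M)/5$. We may assume that $\Theta\ge1$.

Choose $u_k$ at which at least half of the supremum defining $\theta_k$ is attained. Then $|u_k|\le1$. Put $\gamma_k:=1$ in case (a), and $\gamma_k:=\sqrt{K(u_k)}\ge\theta_k/2$ in case (b). With $\delta_k:=3^{-k}$, in both cases

$$K(u_k)-K(2^{\delta_k}u_k)\ge\theta_k\gamma_k/2,\qquad K(2^{-\delta_k}u_k)\le9\gamma_k^2. \tag{10}$$

Let $r_k:=\lceil M\theta_k^2/(\Theta\gamma_k^2)\rceil$. Then $\sum_{k\le M}r_k\gamma_k^2\le2M$. The total $P_n:=\sum_{k\le M}r_k$ is at most $2M$ in case (a) and at most $5M^2$ in case (b). By the conditions on $\alpha$, $P_n=o(n)$.

*The search.* Parametrize $h=h_n2^{-s}$ and start from the interval $s\in[0,1]$. At stage $k=1,\dots,M$ the current interval has the form $[a,a+3\delta_k]$. Take $r_k$ observations at the point $t+h_n2^{-a-\delta_k}u_k$, and let $Z_k$ be the sum of their responses. Keep the left third of the interval if $Z_k\ge0$, and the right third otherwise. Finally, let $H_n$ correspond to the left endpoint of the last interval.

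The observations of stage $k$ have weight $K(2^{s-a-\delta_k}u_k)$. This is at least $K(u_k)$ on the left third, and at most $K(2^{\delta_k}u_k)$ on the right third. Let $\mu_k\le\gamma_k^2$ be the average of these two non-random numbers. By (10), stage $k$ contributes to $S_n(H_n)$ at least

$$R_k:=\mu_kZ_k+\theta_k\gamma_k|Z_k|/4.$$

The $R_k$ are independent. By the central limit theorem and uniform integrability, $\mathbb E|Z_k|\ge c\sqrt{r_k}$, where $c$ depends only on the error law. Therefore

$$\mathbb E\sum_kR_k\ge c\sqrt{M\Theta}\ge c\sqrt{M\Omega(M)},\qquad\operatorname{Var}\sum_kR_k\le C\sum_kr_k\gamma_k^2\le CM. \tag{11}$$

By (10), the search contributes at most $18M$ to $D_n(H_n)$.

*The design.* Choose large $n_1<n_2<\cdots$ in $\mathcal N$ with $n_{j-1}\le M_{n_j}$ and $\sum_j1/\Omega(M_{n_j})<\infty$. For each $n=n_j$, run the search at the last $P_n$ times up to $n$. At all other times use i.i.d. uniform points, independent of the errors. Put $H_n:=h_n$ when $n$ is not one of the $n_j$. The design is predictable. The search times have density zero, because $n_{j-1}+P_{n_j}=o(n_j)$.

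For $n=n_j$, the bandwidth $H_n$ is independent of all observations preceding the $j$-th search. Their contribution to $S_n(H_n)$ therefore has second moment at most $C(n_{j-1}+nh_n^d)\le CM_n$. By (11) and Chebyshev's inequality, for a small enough $c>0$,

$$\mathbb P\big(S_n(H_n)<c\sqrt{M_n\Omega(M_n)}\big)\le C/\Omega(M_n),$$

which is summable along $(n_j)$.

Finally, consider the total weight of the uniform points at bandwidth $h_n/2$, and their number within distance $2h_n$ of $t$. Both have mean of order $M_n$ and variance $O(M_n)$. Since $\sum_j1/M_{n_j}<\infty$, both are almost surely of order $M_n$ along $(n_j)$. The earlier searches add at most $n_{j-1}\le M_n$ points. Hence $D_n(H_n)\asymp M_n$, and in case (a) also $N_n(H_n)\asymp M_n$. ∎

### 3.5 Proof of Theorem 4

For bounded errors, $V_n(h)\le C(1+N_n(h))$, $W_n(h)\le C(1+D_n(h))$ and $\Lambda_n(h)\le C\,LLn$, uniformly in $n^{-A}\le h<1$. Also, $\omega_K(0+)=0$ is equivalent to $\Omega_K(N)=o(N)$. Theorem 1 therefore gives sufficiency in (i)–(iii).

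For the converses, take errors $\pm1$ and $1/(2d)<\alpha<1/d$ in Theorem 3. Then $M_n$ takes every large integer value, $LLM_n\sim LLn$, and $H_n\ge n^{-A}$ for large $n$.

If $\omega_K(0+)>0$, then $\Omega_K(M_n)\ge cM_n$, and case (a) contradicts the property in (i) for $q_n=(LLn)^2$. If the condition in (ii) or (iii) fails, choose $\mathcal N$ so that the corresponding ratio $\Omega(M_n)/LLn$ tends to infinity along $\mathcal N$. Then apply case (a) or case (b), respectively.

For (iv), suppose first that $\Omega_K(N)>LLN$ for infinitely many integers $N$. Apply case (a) with $\mathcal N=\{n:\Omega_K(M_n)>LLM_n\}$. Otherwise take $X_i\equiv t$. Then $N_n(h)=n$ and $S_n(h)=K(0)\sum_{i\le n}\varepsilon_i$ with $K(0)>0$, and the classical law of the iterated logarithm applies. ∎

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M. and Yogev, E. (2021): Adversarial laws of large numbers and optimal regret in online classification. *Proc. 53rd ACM Symposium on Theory of Computing*, 447–455.

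Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009): Agnostic online learning. *Proc. 22nd Conference on Learning Theory*.

Bercu, B. and Touati, A. (2008): Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab. 18*, 1848–1869.

Bhattacharjee, R., So, G. and Dasgupta, S. (2025): Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *Advances in Neural Information Processing Systems 38*.

Block, A., Dagan, Y. and Rakhlin, A. (2021): Majorizing measures, sequential complexities, and online learning. *Proc. 34th Conference on Learning Theory*.

Delattre, S. and Gaïffas, S. (2011): Nonparametric regression with martingale increment errors. *Stoch. Proc. Appl. 121*, 2899–2924.

Dony, J. (n.d.): Uniform in bandwidth consistency of kernel regression estimators at a fixed point. Note, Vrije Universiteit Brussel.

Dony, J. and Einmahl, U. (2009): Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *High Dimensional Probability V, IMS Collections 5*, 308–325.

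Einmahl, U. and Mason, D. M. (2005): Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Stat. 33*, 1380–1403.

Littlestone, N. (1988): Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning 2*, 285–318.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015): Sequential complexities and uniform martingale laws of large numbers. *Prob. Th. Rel. Fields 161*, 111–153.

van de Geer, S. (1995): Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Stat. 23*, 1779–1801.
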